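# The Price of a Fixed Partition in Approximating a Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-affine generator with $K$ pieces approximates a smooth Bregman divergence in dimension $d$ with error $O(K^{-1/d})$. To fit such a generator by convex programming, one decides in advance which piece is active at each data point. We determine what this decision costs. The best partition chosen independently of the target has worst-case error $\Theta(K^{-2/(d(d+1))})$, and we also find the sharp dependence on the condition number. The upper bound comes from an explicit hyperplane arrangement. The lower bound holds already for Mahalanobis distances, and for every convex family of $K$-piece generators. On $n$ random points the loss is abrupt: $n$ pieces give error $O((\log n/n)^{1/d})$, while every fixed assignment to $0.99n$ pieces has error $\Omega(n^{-2/(d(d+1))})$. Relaxing the assignment constraints removes the loss, and the slack needed is of order $K^{-2/d}$.

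## 1 Introduction

A convex function $\phi$ generates the Bregman divergence
$$D_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y).$$
Siahkamari, Xia, Saligrama, Castañón and Kulis [1] proposed learning such a divergence with a max-affine generator $h=\max_{k\in[K]}\ell_k$, where each $\ell_k$ is affine. They proved that $K$ pieces approximate any smooth $D_\phi$ to within $O(K^{-1/d})$.

Their basic linear program gives each of the $n$ data points its own piece. To use $K<n$ pieces, they cluster the points without looking at the supervision and require the $k$th piece to be active on the $k$th cluster [1, A6–A7]. Divergences between data points are then linear in the coefficients, so the program stays convex.

The approximation theorem does not cover this program. In the theorem, the regions on which $h$ is affine depend on $\phi$. In the program, one grouping must serve every $\phi$. This paper asks how well the best such grouping can do.

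The answer is polynomially worse in every dimension $d\ge2$. The rate drops from $K^{-1/2}$ to $K^{-1/3}$ in the plane, and from $K^{-1/3}$ to $K^{-1/6}$ in three dimensions. Specifically, we

- Construct one partition with $K$ cells on which every smooth Bregman divergence can be approximated uniformly with error $O(K^{-2/(d(d+1))})$.
- Prove a matching lower bound for every partition. For generators with condition number at most $\kappa$, the optimal error has order $\min\{K^{-2/(d(d+1))},\ \kappa^{(d-1)/2}K^{-1/d}\}$.
- Show that the lower bound persists when the assignment is enforced only at $n$ sample points, as soon as $K\le(1-\gamma)n$ for a fixed $\gamma>0$, and determine how far the constraints must be relaxed to avoid it.

The theorems are proved in the appendix.

## 2 Related work

The closest work is [1]. Fixed partitions also appear in convex regression, where Balázs, György and Szepesvári [2] use random Voronoi partitions. Balázs [3] combines farthest-point clustering with an approximate fit of the hyperplanes and proves risk bounds. The idea of relaxing the constraints is thus known, and our contribution on that point is its necessity. Other methods adapt the partition to the responses [4, 5] or use neural generators [6, 7], and do not solve a single convex program.

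In numerical analysis, Choné and Le Meur [8] showed that convex piecewise linear functions on regular meshes fail to approximate some convex functions. Le Meur [9] localized this obstruction, and Mirebeau [10] avoids it with stencils adapted to the solution. On the positive side, Houska, Müller and Villanueva [11] recently showed that suitably chosen polytope templates approximate convex bodies to any accuracy. The existence of universal partitions in our setting is likewise easy, since one can overlay the partitions of a finite net of targets. To our knowledge, neither their optimal size nor the finite-sample transition was known.

The proofs borrow three ideas. The upper bound uses self-concordance of log-Laplace transforms, as in Bubeck and Eldan [12], and Babai's nearest-plane rounding [13]. The lower bound adapts the frequency splitting behind velocity averaging lemmas in kinetic theory [14, 15].

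## 3 Problem Formulation and Approach

Fix $d\ge2$ and $\Omega=[-1,1]^d$, and write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and $\asymp$ means equality up to such constants.

For $0\le\eta\le1$, let $\Phi_\eta$ be the set of differentiable functions $\phi$ on $\Omega$ such that $\nabla\phi$ is 1-Lipschitz and $\phi-\eta|x|^2/2$ is convex. Thus $1/\eta$ bounds the condition number. Up to scaling and the choice of norm, $\Phi_0$ is the class in [1, Theorem 1].

### 3.1 Error Measures

For a family $\mathcal H$ of max-affine functions, define
$$\mathcal E_q(\mathcal H,\eta)=\sup_{\phi\in\Phi_\eta}\ \inf_{h\in\mathcal H}\|D_\phi-D_h\|_q,\qquad 1\le q\le\infty .$$
The norm refers to the uniform distribution on $\Omega\times\Omega$, so ties between pieces do not matter.

Our lower bounds use only the Mahalanobis generators
$$\phi_u(x)=\tfrac{1-\eta}{2}(u\cdot x)^2+\tfrac\eta2|x|^2,\qquad u\in S^{d-1}.$$
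With $du$ the uniform probability measure on the sphere, put
$$\bar{\mathcal E}(\mathcal H,\eta)=\int\inf_{h\in\mathcal H}\|D_{\phi_u}-D_h\|_1\,du .$$
Then $\bar{\mathcal E}\le\mathcal E_1\le\mathcal E_q\le\mathcal E_\infty$. A lower bound on $\bar{\mathcal E}$ applies to every learner with output in $\mathcal H$, whatever its loss or supervision. Because it is an average over targets, it also applies when $\mathcal H$ is chosen at random.

### 3.2 Convex piecewise linear fitting with a fixed assignment

An *assignment* on a set $X\subseteq\Omega$ is a map $p:X\to[K]$. Given a slack $\xi\ge0$, let
$$\mathcal H_\xi(p)=\Big\{h=\max_{k\in[K]}\ell_k\ :\ \ell_k\text{ affine},\ \ \ell_{p(x)}(x)\ge h(x)-\xi\ \text{ for all }x\in X\Big\},$$
and write $\mathcal H(p)=\mathcal H_0(p)$. For finite $X$, the constraints defining $\mathcal H(p)$ are those of [1, A7]. For $X=\Omega$, they describe a fixed partition of the domain.

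The next lemma shows that every convex family of $K$-piece functions behaves like a fixed partition.

**Lemma 1.**

1) *Suppose $\Omega$ is a union of at most $K$ closed convex sets $C_k$ with nonempty interiors, and $x\in C_{p(x)}$ for all $x\in\Omega$. Then every convex function on $\Omega$ that is affine on each $C_k$ belongs to $\mathcal H(p)$.*

2) *Let $\mathcal H$ be a convex set of functions on $\Omega$, each a maximum of at most $K$ affine functions. Then every finite subset of $\mathcal H$ lies in $\mathcal H(p)$ for some $p:\Omega\to[K]$.*

*Proof.* An affine function that agrees with a convex function on an open set lies below it everywhere. This gives 1), after repeating pieces if necessary.

For 2), the average of the finite subset lies in $\mathcal H$. Its full-dimensional regions of linearity cover $\Omega$, and there are at most $K$ of them. If a sum of convex functions is affine on a convex set, then so is each summand. Now apply 1). ∎

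### 3.3 Partitioning Algorithm

For a target accuracy $0<\epsilon\le1$, set
$$\sigma=\epsilon+\eta,\qquad \delta=\delta_\eta(\epsilon)=\epsilon\,\sigma^{(d-1)/2}.$$
Let $A\ge1$ be a sufficiently large constant depending only on $d$. The partition is built in three steps.

1. List the vectors $s=(s_1,\dots,s_d)$ whose entries are integer powers of two in $[\epsilon\sqrt\sigma/A,\ A\epsilon]$. For each, put
$$\pi(s)=\prod_{i=2}^d\frac{As_i}{\epsilon\sqrt\sigma}\ \ge1 .$$
2. Let $W(s)$ be the set of nonzero $w\in s_1\mathbb Z\times\dots\times s_d\mathbb Z$ with
$$|w_1|\le As_1,\qquad |w|\le A\min\{\epsilon,\ s_1\pi(s)\}.\tag{1}$$
3. Cut $\Omega$ by all hyperplanes $\{w\cdot x=b\}$ that meet it, where $w\in\bigcup_sW(s)$ and $b\in\frac{\epsilon^2}{30}\mathbb Z$.

We will show that there are $O(1/\delta)$ such hyperplanes, and hence $O(\delta^{-d})$ cells. Each data point is assigned to its cell, and the convex program of [1, A7] can then be run unchanged.

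### 3.4 Analysis

All three theorems involve the rate
$$R_\eta(K)=\min\Big\{K^{-\frac{2}{d(d+1)}},\ \ \eta^{-\frac{d-1}{2}}K^{-\frac1d}\Big\},$$
where the second term is infinite if $\eta=0$.

**Approximation Guarantees.** One partition serves all smooth generators.

**Theorem 1.** *For every $K\ge1$ and $\eta\in[0,1]$, there is an assignment $p:\Omega\to[K]$, given by the cells of a hyperplane arrangement, such that*
$$\mathcal E_\infty(\mathcal H(p),\eta)\le C\,R_\eta(K).$$

**Lower Bound.** No partition does better, even for mean error on a random Mahalanobis target.

**Theorem 2.** *For every $K\ge1$, $\eta\in[0,1]$ and $p:\Omega\to[K]$,*
$$\bar{\mathcal E}(\mathcal H(p),\eta)\ge c\,R_\eta(K).$$
*The same bound holds for every convex set of functions, each a maximum of at most $K$ affine functions.*

Consequently $\inf_p\mathcal E_q(\mathcal H(p),\eta)\asymp R_\eta(K)$ for all $1\le q\le\infty$.

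**Finite Samples.** Enforcing the assignment only at the data leaves the regions free to move between the points. This freedom does not improve the rate unless almost every point has its own piece.

**Theorem 3.** *Fix $\gamma\in(0,1)$, and let $X$ consist of $n\ge2$ independent uniform points of $\Omega$. There is $c_\gamma>0$, depending only on $d$ and $\gamma$, such that the following statements hold simultaneously with probability at least $1-e^{-\gamma^2n/8}-1/n$.*

1) *For all $K\le(1-\gamma)n$, all $p:X\to[K]$, all $\eta\in[0,1]$ and all $0\le\xi\le c_\gamma K^{-2/d}$,*
$$\bar{\mathcal E}(\mathcal H_\xi(p),\eta)\ge c_\gamma R_\eta(K).$$

2) *Let $p$ be a farthest-point clustering of $X$ into $K\le n$ clusters. If $K=n$, or if $\xi\ge CK^{-2/d}$, then*
$$\mathcal E_1(\mathcal H_\xi(p),0)\le C\big(K^{-1/d}+(\log n/n)^{1/d}\big).$$

Part 1) is sharp, as restricting the assignment of Theorem 1 to $X$ shows. Part 2) follows from the tangent-plane construction of [1] and is included to locate the two transitions.

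**Discussion of Theorem 3.**

**Case 1 ($K=n$).** The program has the approximation power that [1, Theorem 1] suggests, up to a logarithm.

**Case 2 ($K\le(1-\gamma)n$, exact constraints).** No unsupervised clustering rule retains that power, and this affects statistical rates. For regression from $m$ pairs, [1, Theorem 3] takes $K\asymp m^{d/(2d+4)}$ and states a squared error of $O_p(m^{-1/(d+2)})$ for the empirical risk minimizer over Lipschitz $K$-piece generators. Take the same $K$ and independent uniform points, but fix the assignment. By part 1), the squared error averaged over the targets $\phi_u$ with $\eta=0$ is then $\Omega(m^{-2/((d+1)(d+2))})$, even without noise.

**Case 3 (relaxed constraints).** Slack of a small constant times $K^{-2/d}$ leaves the rate unchanged. Slack of a large constant times $K^{-2/d}$ restores the rate $K^{-1/d}$ for $K\le n/\log n$.

## 4 Discussion and Observations

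The exponent has an informal explanation. To approximate $(u\cdot x)^2/2$ with error $\epsilon$, a convex function needs about $1/\epsilon$ creases whose normals lie within angle $\sqrt\epsilon$ of $u$. Creases in other directions add curvature that convexity prevents from cancelling. There are about $\epsilon^{-(d-1)/2}$ essentially different directions, so a universal partition needs about $\epsilon^{-(d+1)/2}$ creases. That many generic hyperplanes create $\epsilon^{-d(d+1)/2}$ cells.

The proofs address two things that this count ignores. Creases may bend, branch and meet non-generically, which could reduce the number of cells. Also, a general convex function is not a sum of convex functions of one variable, which could increase the number of creases.

Theorems 1 and 2 also hold with $\|\nabla\phi-\nabla h\|_{L^q(\Omega)}$ as the error. The upper bound is proved for gradients, and Poincaré's inequality gives $\|D_\phi-D_h\|_1\le C\|\nabla\phi-\nabla h\|_{L^1(\Omega)}$. They therefore give the best gradient accuracy of convex piecewise linear functions on a fixed polytopal mesh with $K$ cells, the approximation scheme studied in [8, 9].

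Our results concern fixed dimension, and the constants are not optimized. They do not predict performance on a particular small data set, and they do not constrain methods that choose the partition from the supervision.

## 5 Conclusions

With regions adapted to the target, $O(\epsilon^{-d})$ pieces approximate a smooth Bregman divergence to accuracy $\epsilon$. With regions fixed in advance, $\Theta(\epsilon^{-d(d+1)/2})$ pieces are necessary and sufficient. Giving each point its own piece avoids this cost, and so does allowing slack of order $K^{-2/d}$.

## Appendix

The appendix contains:

- Background facts (A1)
- A smoothing lemma (A2)
- The proof of the approximation bound (A3)
- An averaging lemma (A4)
- The proof of the lower bound (A5)
- The proof of the finite-sample bounds (A6)

### A1 Background

**The rate.** Directly from the definitions,
$$K^{-1/d}\le\delta_\eta(R_\eta(K))\le2^{(d-1)/2}K^{-1/d},\qquad \delta_\eta(\epsilon)/\epsilon\ \text{ is increasing in }\epsilon>0.\tag{2}$$

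**Log-concave variables.** A centered real log-concave random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [12, Lemma 2]. Linear images of log-concave random vectors are log-concave.

**Self-concordance.** A smooth convex function $G$ on an open convex set is self-concordant if $|\nabla^3G[v,v,v]|\le2(\nabla^2G[v,v])^{3/2}$ everywhere. Suppose that $g/\epsilon^2$ is self-concordant and that $H_y=\nabla^2g(y)$ is positive definite. Write
$$|v|_y=(v^TH_yv)^{1/2},\qquad |w|_y^*=(w^TH_y^{-1}w)^{1/2},\qquad t=|x-y|_y/\epsilon .$$
The standard inequalities of [16, Section 4.1], obtained by integrating along $[x,y]$, give
$$D_g(x,y)\ge\epsilon^2\big(t-\log(1+t)\big)\tag{3}$$
and, when $t\le1/2$,
$$\tfrac14H_y\preceq H_x\preceq4H_y,\qquad|\nabla g(x)-\nabla g(y)|_y^*\le\epsilon.\tag{4}$$

### A2 Smoothing the generator

The Hessian of $\phi$ may change abruptly. We first replace $\phi$ by a function to which (3) and (4) apply.

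**Lemma 2.** *Let $\phi\in\Phi_\eta$ and $0<\epsilon\le1$. There is a smooth function $g$ on a convex neighborhood of $\Omega$ such that $g/\epsilon^2$ is self-concordant and, on $\Omega$,*
$$|\nabla g-\nabla\phi|\le C\epsilon,\qquad \tfrac\sigma4I\preceq\nabla^2g\preceq(d+2)^2I .$$

*Proof.* By subtracting a linear function, we may assume $\nabla\phi(0)=0$. On $\Omega'=(1+\epsilon)\Omega$ put
$$\phi_1(x)=\phi\big(x/(1+\epsilon)\big)+\epsilon|x|^2/2 .$$
This function is $\sigma/4$-strongly convex, its gradient is 2-Lipschitz, and $|\nabla\phi_1-\nabla\phi|\le C\epsilon$ on $\Omega$. Its conjugate $\psi(a)=\max_{x\in\Omega'}(a\cdot x-\phi_1(x))$ therefore has a bounded, $4/\sigma$-Lipschitz gradient. Define
$$g(x)=\epsilon^2\log\int_{\mathbb R^d}\exp\Big(\frac{a\cdot x-\psi(a)}{\epsilon^2}\Big)\,da .$$

For $x$ in the interior of $\Omega'$, the integrand decays exponentially. This justifies the differentiations and integrations by parts below. Let $a$ be a random vector with density proportional to $e^{-V}$, where
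$$V(a)=\big(\psi(a)-a\cdot x+\phi_1(x)\big)/\epsilon^2 .$$
Then
$$\nabla g(x)=\mathbb Ea,\qquad\nabla^2g(x)=\epsilon^{-2}\operatorname{Cov}(a),\qquad\nabla^3g(x)[v,v,v]=\epsilon^{-4}\,\mathbb E\big(v\cdot(a-\mathbb Ea)\big)^3 .$$
Since $V$ is convex, the moment inequality in A1 shows that $g/\epsilon^2$ is self-concordant.

Now let $x\in\Omega$, $a_0=\nabla\phi_1(x)$ and $Z=|a-a_0|/\epsilon$. We have $V(a_0)=0$. Testing the maximum that defines $\psi$ at $x+\epsilon(a-a_0)/|a-a_0|$ gives $V\ge Z-1$. By convexity, $(a-a_0)\cdot\nabla V\ge V$. Integration by parts then yields
$$\mathbb E[Z(Z-1)]\le\mathbb E\big[Z\,(a-a_0)\cdot\nabla V\big]=(d+1)\,\mathbb EZ .$$
Hence $\mathbb EZ^2\le(d+2)^2$. This proves the gradient bound and the upper Hessian bound.

For a unit vector $v$, integration by parts also gives
$$\mathbb E\big[(v\cdot(a-\mathbb Ea))\,\partial_vV\big]=1,\qquad \mathbb E(\partial_vV)^2=\mathbb E\,\partial_{vv}V\le\frac4{\sigma\epsilon^2}.$$
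By Cauchy–Schwarz, $\operatorname{Var}(v\cdot a)\ge\sigma\epsilon^2/4$. This is the lower Hessian bound. ∎

### A3 Proof of Theorem 1

Fix $0<\epsilon\le1$ and $\phi\in\Phi_\eta$, and take $g$ from Lemma 2. We round the tangent planes of $g$ so that all creases of their maximum lie in the arrangement of Section 3.3.

**Step 1: rounding.** For $y\in\Omega$, let $H_y=L(y)L(y)^T$ be the Cholesky factorization, with $L(y)$ lower triangular. Its diagonal entries satisfy
$$L_{ii}(y)^2=\min\{v^TH_yv:\ v_i=1,\ v_{i+1}=\dots=v_d=0\}.\tag{5}$$
In particular, $\sqrt\sigma/2\le L_{ii}(y)\le d+2$. Let $s_i(y)$ be the largest integer power of two not exceeding $\epsilon L_{ii}(y)/(30\sqrt d)$.

Since $L(y)$ is triangular, we can choose $z_1,\dots,z_d$ in turn, with $|z_i|\le s_i(y)/L_{ii}(y)$, so that
$$a_y:=\nabla g(y)+L(y)z\ \in\ s_1(y)\mathbb Z\times\dots\times s_d(y)\mathbb Z .$$
Then $|a_y-\nabla g(y)|_y^*=|z|\le\epsilon/30$. Choose $b_y\in\frac{\epsilon^2}{30}\mathbb Z$ so that $\ell_y(x)=a_y\cdot x+b_y$ satisfies $|\ell_y(y)-g(y)|\le\epsilon^2/30$.

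The coefficients lie in a bounded subset of a lattice, so there are finitely many distinct functions $\ell_y$. Put $h=\max_{y\in\Omega}\ell_y$.

**Step 2: active pieces come from nearby points.** Suppose $\ell_y(x)=h(x)$ at some $x\in\Omega$, and let $t=|x-y|_y/\epsilon$. Using $\ell_y(x)\ge\ell_x(x)$ and (3),
$$\frac{\epsilon^2}{30}\ \ge\ g(x)-\ell_y(x)\ \ge\ \epsilon^2\Big(t-\log(1+t)-\frac{t+1}{30}\Big).$$
For $t\ge1/2$ we have $t-\log(1+t)>0.18\,t>(t+2)/30$. Therefore $t<1/2$, and (4) gives
$$|a_y-\nabla g(x)|_x^*\le2\,|a_y-\nabla g(x)|_y^*\le3\epsilon.\tag{6}$$

By Lemma 2, it follows that $|\nabla h-\nabla\phi|\le C\epsilon$ almost everywhere on $\Omega$. Thus $h-\phi$ is $C\epsilon$-Lipschitz, and
$$\|D_\phi-D_h\|_\infty\le C\epsilon.\tag{7}$$
Moreover, (4) and (5) give $L_{ii}(y)\ge L_{ii}(x)/2$. Hence $s_i(y)$ is an integer multiple of $s_i(x)/2$.

**Step 3: the creases lie in the arrangement.** Suppose two distinct functions $\ell_y,\ell_{y'}$ are active at $x\in\Omega$. Put $w=a_y-a_{y'}\neq0$ and $s_i=s_i(x)/2$. By Step 2,
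$$w\in s_1\mathbb Z\times\dots\times s_d\mathbb Z,\qquad |w|_x^*\le6\epsilon .$$
Also $s_i\asymp\epsilon L_{ii}(x)$, so $s$ is in the list of Section 3.3 when $A$ is large.

The first condition in (1) follows from
$$|w_1|\le|e_1|_x\,|w|^*_x\le6\epsilon L_{11}(x)\le Cs_1 .$$
For the second, let $\Lambda$ be the largest eigenvalue of $H_x$, so that $|w|\le6\epsilon\sqrt\Lambda$. We have both $\Lambda\le(d+2)^2$ and
$$\Lambda\,(\sigma/4)^{d-1}\le\det H_x=\prod_iL_{ii}(x)^2 .$$
Thus $|w|\le C\min\{\epsilon,s_1\pi(s)\}$.

These constants do not depend on $A$, so $w\in W(s)$ once $A$ is large. Since $w\cdot x=b_{y'}-b_y$, the point $x$ lies on a hyperplane of the arrangement.

Off the arrangement, exactly one of the finitely many pieces is active, so the active piece is locally constant. Hence $h$ is affine on every cell.

**Step 4: counting.** By (1),
$$\#W(s)\le C\prod_{i\ge2}\frac{\epsilon}{s_i}\le\frac{C\sigma^{-(d-1)/2}}{\pi(s)} .$$
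For each $w\in W(s)$, the number of offsets $b$ is at most
$$1+C|w|/\epsilon^2\le C\min\{\epsilon,s_1\pi(s)\}/\epsilon^2,$$
where we used $s_1\ge\epsilon^{3/2}/A$.

The number $\pi(s)$ does not depend on $s_1$. Summing over powers of two $s_1\le A\epsilon$ gives
$$\sum_{s_1}\min\{\epsilon,s_1\pi(s)\}\le C\epsilon\,(1+\log\pi(s))\le C\epsilon\,\pi(s)^{1/2}.$$
The total number of hyperplanes is therefore
$$N\le\frac{C}{\epsilon\,\sigma^{(d-1)/2}}\sum_{s_2,\dots,s_d}\pi(s)^{-1/2}\le\frac C\delta,$$
because the last sum is a product of geometric series with first terms at most 1. The number of cells is at most $(N+1)^d\le C_1\delta^{-d}$, for some $C_1=C_1(d)\ge1$.

Given $K$, take $\epsilon=C_1^{1/d}R_\eta(K)$. If $\epsilon\le1$, then (2) shows that there are at most $K$ cells, and Lemma 1 and (7) prove the theorem. If $\epsilon>1$, use one cell and $h=0$. Its error is at most $2d\le CR_\eta(K)$. ∎

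### A4 An averaging lemma

The lower bound rests on averaging approximations of $\phi_u$ over $u$. One approximation need only have the right curvature at scales above $\epsilon$. The next lemma shows that their average has the right curvature down to the scale $\delta$.

In this section, norms refer to Lebesgue measure on $\mathbb R^d$. We set $\alpha=2/(d+5)$.

**Lemma 3.** *Let $0<\epsilon\le1$. For $u\in S^{d-1}$, let $F_u$ be Lipschitz and $m_u\ge0$ integrable, both measurable in $u$ and supported in a fixed compact subset of the interior of $\Omega$. Suppose that*
$$\int\big(\|\nabla F_u\|_1+\|m_u\|_1\big)\,du\le B\epsilon$$
*and, in the sense of distributions,*
$$\nabla^2F_u\succeq-(uu^T+\eta I)\mathbf 1_\Omega-m_uI.\tag{8}$$
*Put $\bar F=\int F_u\,du$. Then for every $0<r\le1$ there is a smooth function $U$ with*
$$\|\nabla^2U\|_{L^1(\Omega)}+r^{-2}\|\bar F-U\|_{L^1(\Omega)}\le C(\delta/r)^\alpha,\qquad C=C(d,B).$$

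*Proof.* Take a smooth function $\zeta$ equal to 1 on $|\omega|\le1$ and to 0 on $|\omega|\ge2$. Let $P_1$ be the Fourier multiplier $\zeta(\omega)$. For $\lambda=2,4,8,\dots$, let $P_\lambda$ be the multiplier $\zeta(\omega/\lambda)-\zeta(2\omega/\lambda)$. Then $\bar F=\sum_\lambda P_\lambda\bar F$ in $L^1$.

We use the norm
$$\|G\|_*=\inf\{\|G_1\|_1+\|G_2\|_2:\ G=G_1+G_2\}.$$
It satisfies $\|G\|_{L^1(\Omega)}\le C\|G\|_*$ and $\|k*G\|_*\le\|k\|_1\|G\|_*$. We claim that
$$\|P_\lambda\bar F\|_*\le C\lambda^{-2}(\lambda\delta)^\alpha\qquad\text{for }\lambda=1,2,4,\dots\tag{9}$$

The claim implies the lemma with $U=\sum_{\lambda\le1/r}P_\lambda\bar F$. Indeed, each second derivative of $P_\lambda\bar F$ is the convolution of $P_\lambda\bar F$ with a kernel of $L^1$ norm at most $C\lambda^2$. Both required estimates then follow by summing geometric series.

Since $\delta\ge\epsilon^{(d+1)/2}$, we have $\epsilon\le\delta^\alpha$. So (9) holds for $\lambda=1$, because $\|F_u\|_1\le C\|\nabla F_u\|_1$.

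Fix $\lambda\ge2$. Mollifying $F_u$ and $m_u$ at a small scale preserves the hypotheses, and (9) passes to the limit. We may therefore assume that each $F_u$ is smooth. We repeatedly use the following observation:
$$\text{if }\textstyle\int G=0\text{ and }G\ge-m\text{ with }m\ge0,\text{ then }\|G\|_1\le2\|m\|_1.\tag{10}$$

**Smoothing across $u$.** Let $\Delta_u$ be the Laplacian in the $d-1$ directions orthogonal to $u$. By (8) and (10),
$$\|\Delta_uF_u\|_1\le C(\eta+\|m_u\|_1).$$
For $\tau>0$, the heat operator $S_u=e^{\tau\Delta_u}$ is an $L^1$ contraction, and $\|F_u-S_uF_u\|_1\le\tau\|\Delta_uF_u\|_1$. Hence
$$\int\|P_\lambda(F_u-S_uF_u)\|_1\,du\le C\tau\sigma.\tag{11}$$

**Truncating the gradient.** For $t>0$, write $\nabla F_u=T_u+T_u'$, where $T_u$ is obtained by clipping each coordinate to $[-t,t]$. Almost everywhere,
$$\partial_i(T_u)_i=\mathbf 1_{\{|\partial_iF_u|\le t\}}\,\partial_{ii}F_u,\qquad \partial_i(T'_u)_i=\mathbf 1_{\{|\partial_iF_u|>t\}}\,\partial_{ii}F_u .$$
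Both functions have integral zero, and $\partial_{ii}F_u\ge-2\cdot\mathbf 1_\Omega-m_u$. By (10) and Markov's inequality,
$$\|\operatorname{div}T_u\|_1\le C(1+\|m_u\|_1),\qquad\|\operatorname{div}T_u'\|_1\le C\big(\|\nabla F_u\|_1/t+\|m_u\|_1\big).$$

We have $P_\lambda F_u=k_\lambda*\Delta F_u$, where $k_\lambda(x)=\lambda^{d-2}k(\lambda x)$ for a fixed Schwartz function $k$. The Fourier transform of $k_\lambda$ vanishes on $|\omega|<\lambda/2$. Split
$$P_\lambda F_u=G_u+G_u',\qquad G_u=k_\lambda*\operatorname{div}T_u,\qquad G_u'=k_\lambda*\operatorname{div}T'_u .$$
Moving the derivative onto the kernel gives $\|G_u\|_\infty\le Ct/\lambda$. Also $\|G_u\|_1\le C\lambda^{-2}(1+\|m_u\|_1)$. Therefore
$$\int\|G_u\|_2^2\,du\le Ct\lambda^{-3},\qquad\int\|G'_u\|_1\,du\le C\lambda^{-2}(\epsilon/t+\epsilon).\tag{12}$$

**Averaging over $u$.** The multiplier of $S_u$ is $e^{-\tau|\omega|^2\sin^2\theta}$, where $\theta\in[0,\pi/2]$ is the angle between the lines spanned by $u$ and $\omega$. For $|\omega|\ge\lambda/2$,
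$$\int e^{-2\tau|\omega|^2\sin^2\theta}\,du\le C\int_0^\infty e^{-c\tau\lambda^2\theta^2}\theta^{d-2}\,d\theta\le C(\tau\lambda^2)^{-(d-1)/2}.$$
Cauchy–Schwarz in $u$, Plancherel's theorem and (12) give
$$\Big\|\int S_uG_u\,du\Big\|_2^2\le C(\tau\lambda^2)^{-(d-1)/2}\,t\lambda^{-3}.\tag{13}$$

**Choosing the parameters.** Write
$$P_\lambda\bar F=\int P_\lambda(F_u-S_uF_u)\,du+\int S_uG'_u\,du+\int S_uG_u\,du,$$
and take
$$z=(\lambda\delta)^\alpha,\qquad \tau=\frac{z}{\sigma\lambda^2},\qquad t=\frac\epsilon z .$$
Since $\epsilon\le z$, (11) and (12) bound the $L^1$ norms of the first two terms by $Cz\lambda^{-2}$. By (13), the squared $L^2$ norm of the third is at most
$$C\lambda^{-4}\,(\lambda\delta)\,z^{-(d+1)/2}=C\lambda^{-4}z^2 .$$
This proves (9). ∎

### A5 Proof of Theorem 2

We first bound how many well-separated points can share a piece.

**Lemma 4.** *Let $0<r\le\rho\le1/2$. Suppose $X\subseteq\Omega$ contains $M$ points of $(1-\rho)\Omega$ at mutual distances at least $r$. Let $p:X\to[K]$ and $0\le\xi\le r^2/(256d)$. If $\bar{\mathcal E}(\mathcal H_\xi(p),\eta)<\epsilon\le1$, then*
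$$(M-K)\,r^d\le C\big(\delta_\eta(\epsilon)/r\big)^\alpha,\qquad C=C(d,\rho).$$

*Proof.* **Step 1: from divergences to generators.** The map $u\mapsto D_{\phi_u}$ is uniformly continuous into $L^1$. We can therefore choose $h_u\in\mathcal H_\xi(p)$, constant in $u$ on each set of a finite Borel partition of the sphere, with
$$\int\|D_{\phi_u}-D_{h_u}\|_1\,du\le\epsilon .$$

Let $\Pi$ be the $L^2(\Omega)$ projection onto affine functions, which is bounded on $L^1(\Omega)$. Adding an affine function to $h_u$ changes neither its divergence nor its membership in $\mathcal H_\xi(p)$. So we may assume that $f_u=h_u-\phi_u$ satisfies $\Pi f_u=0$.

For almost every $y$, applying $\Pi$ to the function $x\mapsto D_{\phi_u}(x,y)-D_{h_u}(x,y)$ returns $f_u(y)+\nabla f_u(y)\cdot(x-y)$. All norms on affine functions are equivalent, so
$$|f_u(y)|+|\nabla f_u(y)|\le C\int_\Omega|D_{\phi_u}(x,y)-D_{h_u}(x,y)|\,dx .$$
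Integrating over $y$ and $u$,
$$\int\big(\|f_u\|_{L^1(\Omega)}+\|\nabla f_u\|_{L^1(\Omega)}\big)\,du\le C\epsilon.\tag{14}$$

**Step 2: averaging.** Take a smooth cutoff $0\le\chi\le1$, supported in the interior of $\Omega$ and equal to 1 on $(1-\rho/2)\Omega$. Put $F_u=\chi f_u$. Since $h_u$ is convex and $\nabla^2\phi_u\preceq uu^T+\eta I$, the product rule gives (8) with
$$m_u=C(|f_u|+|\nabla f_u|)\,\mathbf 1_{\operatorname{supp}\chi}.$$
By (14), Lemma 3 applies. Let $U$ be the function it provides. On $(1-\rho/2)\Omega$ we have
$$\bar F=\bar h-\tfrac\mu2|x|^2,\qquad\text{where }\ \bar h=\int h_u\,du,\quad\mu=\eta+\frac{1-\eta}d\ge\frac1d .$$

**Step 3: a shared piece forces a local error.** Call one of the $M$ points *paired* if another of them has the same value of $p$. At least $M-K$ points are paired.

Let $x$ be paired with $x'$, and let $e=(x'-x)/|x'-x|$. The difference between $h_u$ and its piece numbered $p(x)$ is convex and nonnegative, and is at most $\xi$ at both $x$ and $x'$. It therefore lies in $[0,\xi]$ on the segment $[x,x']$. Taking a second difference and averaging over $u$,
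$$\bar h(x)-2\bar h(x+re/8)+\bar h(x+re/4)\le2\xi.\tag{15}$$

The open ball $B_x$ of radius $r/2$ about $x$ lies in $(1-\rho/2)\Omega$. For any affine function $\ell$, we can write
$$(\bar F-\ell)(x+rv/2)=\frac{\mu r^2}4\Big(\Psi(v)-\frac{|v|^2}2\Big),\qquad|v|<1,$$
where $\Psi$ is convex. By (15),
$$\Psi(0)-2\Psi(e/4)+\Psi(e/2)\le\frac{8\xi}{\mu r^2}\le\frac1{32}.$$

The same second difference of $|v|^2/2$ equals $1/16$. A sequence of convex functions converging to $|v|^2/2$ in $L^1$ of the unit ball converges uniformly on $|v|\le1/2$. Hence the $L^1$ distance between $\Psi$ and $|v|^2/2$ is at least a positive constant depending only on $d$. Rescaling,
$$\inf_{\ell\text{ affine}}\int_{B_x}|\bar F-\ell|\ge c\,r^{d+2}.\tag{16}$$

**Step 4: summing the local errors.** Two applications of Poincaré's inequality to $U$ give
$$\inf_{\ell\text{ affine}}\int_{B_x}|\bar F-\ell|\le\int_{B_x}|\bar F-U|+Cr^2\int_{B_x}|\nabla^2U| .$$
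The balls $B_x$ are disjoint. Summing over paired points and using (16) and Lemma 3,
$$c\,(M-K)\,r^{d+2}\le Cr^2(\delta/r)^\alpha .\qquad∎$$

We use Lemma 4 in the following form.

**Consequence.** *In the setting of Lemma 4, suppose that $r\ge c_1K^{-1/d}$ and $(M-K)r^d\ge c_1$ for some $c_1>0$. Then $\bar{\mathcal E}(\mathcal H_\xi(p),\eta)\ge c_2R_\eta(K)$, with $c_2=c_2(d,\rho,c_1)>0$.*

If $\bar{\mathcal E}\ge1$, this is immediate because $R_\eta(K)\le1$. Otherwise, Lemma 4 gives $\delta_\eta(\epsilon)\ge cK^{-1/d}$ for every $\epsilon\in(\bar{\mathcal E},1]$. By (2), this forces $\epsilon\ge c_2R_\eta(K)$.

**Proof of Theorem 2.** Take $\rho=1/2$ and the grid of spacing $r=1/\lceil(2K)^{1/d}\rceil$ in $[-1/2,1/2]^d$. It has $M\ge r^{-d}\ge2K$ points, so $(M-K)r^d\ge1/2$. The consequence above proves the first statement.

Now let $\mathcal H$ be a convex family of $K$-piece functions. The set $\{D_{\phi_u}\}$ is compact in $L^1$, so finite subsets of $\mathcal H$ have values of $\bar{\mathcal E}$ arbitrarily close to $\bar{\mathcal E}(\mathcal H,\eta)$. By Lemma 1, each such subset lies in some $\mathcal H(p)$. This proves the second statement. ∎

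### A6 Proof of Theorem 3

**Part 1).** In this part, constants may depend on $\gamma$. Choose $0<\theta\le\rho\le1/2$ with
$$1-(1-\rho)^d\le\gamma/8,\qquad\theta^d\le\gamma/8,$$
and put $r_0=\theta n^{-1/d}$. Let $X_0$ be a largest $r_0$-separated subset of $X\cap(1-\rho)\Omega$, and let $M_0$ be its size.

A given sample point lies outside $(1-\rho)\Omega$ with probability at most $\gamma/8$. It has another sample point within distance $r_0$ with probability at most $nr_0^d\le\gamma/8$. Thus $\mathbb EM_0\ge(1-\gamma/4)n$. Moving one point changes $M_0$ by at most 1, so McDiarmid's inequality gives
$$M_0\ge(1-\gamma/2)n$$
with probability at least $1-e^{-\gamma^2n/8}$.

Work on this event, and let $K\le(1-\gamma)n$. There are two cases.

- If $K\ge M_0/(2\cdot3^d)$, take $r=r_0$ and $M=M_0$. Then $r\asymp K^{-1/d}$ and $(M-K)r^d\ge\gamma\theta^d/2$.
- Otherwise, take $r=\frac{r_0}3\big(M_0/(2K)\big)^{1/d}$. Then $r_0\le r\le\rho$ and $r\asymp K^{-1/d}$. By a volume comparison, a ball of radius $r$ contains at most $(3r/r_0)^d=M_0/(2K)$ points of $X_0$. A maximal $r$-separated subset of $X_0$ therefore has $M\ge2K$ points, and $(M-K)r^d\ge Kr^d\ge c$.

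In both cases, $\xi\le c_\gamma K^{-2/d}$ implies $\xi\le r^2/(256d)$ when $c_\gamma$ is small enough. The consequence of Lemma 4 now applies to every $p$ and every $\eta$.

**Part 2).** A union bound over a grid shows that, with probability at least $1-1/n$, every point of $\Omega$ is within $r_1=C(\log n/n)^{1/d}$ of $X$.

Farthest-point clustering repeatedly adds the point farthest from the current centers, and then assigns each point to its nearest center. Let $x_1,\dots,x_K$ be the centers, and let $r_2$ be the largest distance from a point of $X$ to its center. The centers are $r_2$-separated, so $r_2\le CK^{-1/d}$. If $K=n$, then $r_2=0$.

Given $\phi\in\Phi_0$, let $\ell_k$ be its tangent plane at $x_k$ and put $h=\max_k\ell_k$. Since
$$0\le\phi(x)-\ell_k(x)\le|x-x_k|^2/2,$$
we have $h\in\mathcal H_\xi(p)$ whenever $\xi\ge r_2^2/2$. With $r=r_1+r_2$, we also have $0\le\phi-h\le r^2/2$ on $\Omega$.

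If $y$ is at distance at least $r$ from the boundary and $|v|=r$, then
$$\nabla h(y)\cdot v\le h(y+v)-h(y)\le\nabla\phi(y)\cdot v+r^2 .$$
Thus $|\nabla h(y)-\nabla\phi(y)|\le r$ at such points. The remaining points have total volume at most $Cr$, and there the gradient error is at most $2\sqrt d$. Hence $\|D_\phi-D_h\|_1\le Cr$. ∎
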